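\documentclass[letterpaper, 10 pt, conference]{IEEEconf}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\one}{\mathbf 1}
\newcommand{\mc}{\mathcal}
\newcommand{\Vl}{\underline V}
\newcommand{\Vu}{\overline V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf The Price of Plug-and-play: Tight Bounds for Linear Solvability Conditions in Growing DC Grids with Constant-Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plug-and-play condition certifies that a growing DC grid can supply its constant-power loads by adding a few inequalities for each new microgrid, without revising the old ones. Jeeninga, De Persis and van der Schaft gave such a condition with one linear inequality per load, and left its conservativeness open. We show that it can underestimate the feasible demand by a factor $n$ in a grid with $n$ loads, and we determine how far it can be improved.

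For resistive grids with nonnegative demands and equal source voltages, the best worst-case factor with one linear inequality per load is $\Theta(\log^{3/2}n)$. With $r$ linear inequalities per load it is $\Theta(\log^{3/2}n/\sqrt r)$ for $r\le\log n$, and $\Theta(\log n/\log(2r/\log n))$ for $\log n\le r\le n$. The upper bounds need no information about future microgrids except a bound on $n$. The lower bounds use meshed grids with widely spread conductances, and hold even if all future microgrids are known.
\end{abstract}

\section{Introduction}
A DC grid with constant-power loads has no steady state if the demand is too large. When the grid is assembled from microgrids, the existence of a steady state must be established after every connection. This is not a local matter, since a new load or line can lower the voltage at nodes that were connected long before.

For a fixed grid the problem is well understood. Sufficient conditions are given in \cite{SP,BZ}, and the feasible demands are characterized exactly in \cite{P1,P2}. These conditions have to be evaluated anew when the grid changes. Plug-and-play controllers such as \cite{Tucci} address a different question, namely closed-loop stability.

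The closest work is that of Jeeninga, De Persis and van der Schaft \cite{JDS}. They use a block Cholesky decomposition and virtual shunts to replace the condition of \cite{SP} by a block triangular system of inequalities, linear in the demands. A microgrid with $n_i$ loads adds $n_i$ rows, and earlier rows are never checked again. An analysis of the resulting conservativeness is listed in \cite{JDS} as future work, and we know of no bounds for conditions of this form. A related problem is to approximate a maximum of general linear forms by forms that are selected irrevocably. The guarantee in \cite{WY} for that problem exceeds the square root of the dimension.

The goal of this paper is to separate the conservativeness of the construction in \cite{JDS} from the conservativeness that its triangular form makes unavoidable. We allow $r$ arbitrary linear inequalities per load. The \emph{loss} is the factor by which a nonnegative demand, feasible throughout the growth of the grid, may have to be reduced before it is accepted. For equal source voltages we find the optimal worst-case loss, up to absolute constants, for every $r\le n$ (Theorem~\ref{main}). For $r=1$ it is of order $\log^{3/2}n$, whereas the condition of \cite{JDS} can lose a factor $n$.

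Several of our tools are borrowed. The upper bound uses dyadic blocks as in the logarithmic method \cite{BS}, with the work spread over time as in \cite{OvL}, and it hits long paths by sampling as in \cite{UY}. The lower bound uses the correspondence between resistive networks and random walks \cite{DS}, and random lifts of graphs \cite{AL}. Its geometric time scales are in the spirit of the chronogram method \cite{FS}.

\subsection{Organization of the Paper}
Section~\ref{prelim} fixes notation. Section~\ref{model} defines plug-and-play conditions and their loss. Section~\ref{upper} constructs conditions with small loss. Section~\ref{lower} constructs grids on which no condition does essentially better, and ends with the main theorem. Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Vectors and matrices are compared entry by entry. We write $[x]$ for the diagonal matrix with diagonal $x$, $\|x\|$ for the maximum norm, and $\one$ for the all-ones vector. For a set $U$, $\one_U$ is its indicator vector and $a(U):=\sum_{v\in U}a_v$. We put $y_+:=\max(y,0)$. Intervals $(s,t]$ consist of integers, and an empty maximum is $0$. Logarithms are in base $2$ unless indicated, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

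\subsection{M-matrices}
Let $A$ be a principal submatrix of the Laplacian of a weighted graph, such that every retained node has a path to a deleted node. Then $A$ is an invertible M-matrix with $A\one\ge0$ and $A^{-1}\ge0$. For diagonal $E\ge0$ we have
\begin{equation}\label{mono}
0\le(A+E)^{-1}\le A^{-1},
\end{equation}
since $A^{-1}-(A+E)^{-1}=A^{-1}E(A+E)^{-1}$.

\section{Feasibility of Growing DC Power Grids}\label{model}
\subsection{System description}
An \emph{expansion} is a sequence of microgrids $\mc M_1,\dots,\mc M_k$. The microgrid $\mc M_i$ has $n_i\ge1$ loads and any number of sources. It comes with resistive lines among its own nodes and from its nodes to those of earlier microgrids. The grid at \emph{stage} $i$ consists of $\mc M_1,\dots,\mc M_i$.

\begin{assumption}
At every stage, every load has a path to a source. The source voltages are fixed and lie between $\Vl>0$ and $\Vu$.
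\end{assumption}

This assumption is in force throughout. Let $Y$ be the Laplacian of the conductances at some stage, partitioned by loads and sources, and let $V_S$ be the source voltages. A vector $P\ge0$ of demands is \emph{feasible} at that stage if
\begin{equation}\label{pf}
[V_L](Y_{LL}V_L+Y_{LS}V_S)+P_L=0
\end{equation}
has a solution $V_L>0$, where $P_L$ is the restriction of $P$ to the loads present.

The following lemma reduces feasibility to a linear question, up to a constant factor. Its first half is a form of the condition in \cite{SP}.

\begin{lemma}\label{sandwich}
If $\|Y_{LL}^{-1}P_L\|\le\Vl^2/4$, then $P$ is feasible. If $P$ is feasible, then $\|Y_{LL}^{-1}P_L\|<\Vu^2$.
\end{lemma}
\begin{proof}
The entries of $V_L^*:=-Y_{LL}^{-1}Y_{LS}V_S$ are convex combinations of source voltages, and \eqref{pf} reads $V_L=V_L^*-Y_{LL}^{-1}[V_L]^{-1}P_L$. Under the first hypothesis the right-hand side maps the box $\frac12\Vl\one\le V_L\le\Vu\one$ into itself, and Brouwer's theorem gives a solution. Conversely, a solution satisfies $V_L\le V_L^*\le\Vu\one$, so that $Y_{LL}^{-1}P_L/\Vu\le V_L^*-V_L<\Vu\one$.
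\end{proof}

\subsection{Plug-and-play conditions}
\begin{defn}\label{pnp}
A \emph{plug-and-play condition of size $r$} for an expansion assigns to each stage $i$ at most $rn_i$ \emph{tests} $a^\top P<1$, where $a$ is any real vector supported on the loads present at stage $i$. Every $P\ge0$ that passes the tests of stages $1,\dots,i$ must be feasible at stage $i$.

The condition has \emph{loss at most} $\alpha\ge1$ if $P/\alpha$ passes all tests whenever $P\ge0$ is feasible at all stages.
\end{defn}

The comparison is with demands feasible at all stages because no other demand can pass all tests. The tests may depend on the entire expansion.

The condition of \cite[Assumption 13 and Theorem 15]{JDS} has size $1$.\footnote{Demands are positive in \cite{JDS}. Zero entries cause no difficulty, as the tests are strict and lowering a demand preserves feasibility \cite[Lemma 4.1]{P2}.} It anticipates future lines through its virtual shunts, and this can be costly.

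\begin{example}\label{star}
Let $\mc M_1$ be one load joined to a $1$\,V source. Let each of $\mc M_2,\dots,\mc M_n$ be one load joined to load $1$, and let all conductances be $1$. The method of \cite{JDS} needs a virtual shunt $E\ge n-1$ at load $1$, and its first test is $4(1+E)P_1<1$. The demand $(\frac14,0,\dots,0)$ is feasible at all stages, so the loss is at least $n$.
\end{example}

For integers $n\ge2$ and $1\le r\le n$ we define
\[
f(n,r):=\begin{cases}
\dfrac{\log^{3/2}n}{\sqrt r}&\text{if }r\le\log n,\\[8pt]
\dfrac{\log n}{\log(2r/\log n)}&\text{if }r>\log n.
\end{cases}
\]
We will show that this is the order of the optimal loss.

\section{Conditions with Small Loss}\label{upper}
\subsection{Voltage drops at old and new loads}
Number the loads in order of arrival, arbitrarily within a microgrid. Let $A_t$ be the leading $t\times t$ block of $Y_{LL}$ at the stage where load $t$ arrives. For $P\ge0$ define the linearized voltage drops
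\[
u^t:=A_t^{-1}(P_1,\dots,P_t)^\top,\qquad \mu(s,t):=\max_{j\in(s,t]}u^t_j .
\]
Each $u^t_j$ is a nonnegative linear form in $P$.

\begin{lemma}\label{split}
For $j\le s\le t$ there are numbers $q_l\ge0$ with sum at most $1$, depending only on $j$, $s$ and $A_t$, such that
\begin{equation}\label{spliteq}
u^t_j\le u^s_j+\sum_{l\in(s,t]}q_lu^t_l .
\end{equation}
If $P$ is feasible at all stages, then $u^t_j<\Vu^2$ for all $j\le t$.
\end{lemma}
\begin{proof}
The first $s$ rows of $A_t$ have the form $(A_s+E,\,-W)$, with $E\ge0$ diagonal, $W\ge0$ and $W\one\le(A_s+E)\one$. Hence the first $s$ entries of $u^t$ equal
\[
(A_s+E)^{-1}\big((P_l)_{l\le s}+W(u^t_l)_{l>s}\big).
\]
Now \eqref{spliteq} follows from \eqref{mono} and $(A_s+E)^{-1}W\one\le\one$. If $t$ is the last load of the microgrid containing $s$, then $E=0$ and $A_t=Y_{LL}$. For feasible $P$ this gives $u^s_j\le u^t_j<\Vu^2$, by Lemma~\ref{sandwich}.
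\end{proof}

In particular,
\begin{equation}\label{subadd}
\mu(s,t)\le\mu(s,s')+\mu(s',t)\qquad(s\le s'\le t).
\end{equation}
The next two lemmas show that $\mu(s,t)$ can be controlled by inspecting only a fraction of the loads in $(s,t]$ again.

\begin{lemma}\label{hit}
Consider a Markov chain on a finite set $I$ which may stop and never revisits a state. For each real $K>0$ there is $H\subseteq I$ with $|H|\le|I|/K$ such that, from every start, the expected number of states visited before entering $H$ is at most $16K$. (If $H$ is never entered, all visited states count.)
\end{lemma}
\begin{proof}
We use induction on $|I|$. If $I$ is empty or $K\le1$, take $H=I$. Otherwise let $H_0$ be a uniformly random subset of size $y=\lfloor|I|/(2K)\rfloor$. In any fixed ordering of $I$, the expected number of elements that precede all of $H_0$ is $(|I|-y)/(y+1)\le2K$. Every trajectory extends to such an ordering. We can therefore fix $H_0$ so that the expected number of states before $H_0$, averaged over all starts, is at most $2K$.

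Let $I'$ be the set of starts for which this expectation exceeds $8K$. Then $|I'|\le|I|/4$. Apply the induction hypothesis, with $K/2$, to the chain on $I'$ that stops when the original chain leaves $I'$. This yields $H_1$ with $|H_1|\le|I|/(2K)$. In expectation the chain visits at most $8K$ states before it enters $H_1$ or leaves $I'$. In the latter case it visits at most $8K$ more before it enters $H_0$. Take $H=H_0\cup H_1$.
\end{proof}

\begin{lemma}\label{window}
For $s<t$ and $K>0$ there is $H\subseteq(s,t]$ with $|H|\le(t-s)/K$, determined by $s$, $K$ and $A_t$, such that for all $P\ge0$
\[
\mu(s,t)\le16K\max_{j\in(s,t]}u^j_j+\max_{j\in H}u^t_j .
\]
\end{lemma}
\begin{proof}
Splitting at $j$ in \eqref{spliteq} gives $u^t_j\le u^j_j+\sum_{l>j}Q_{jl}u^t_l$, where $Q\ge0$ has row sums at most $1$. Apply Lemma~\ref{hit} to the chain on $(s,t]$ with transition probabilities $Q_{jl}$. Iterating the inequality until the chain enters $H$ or stops proves the claim.
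\end{proof}

\subsection{Scheduling the tests}
\begin{theorem}\label{ub}
Let $n\ge2$, $1\le r\le n$ and $\nu:=\Vu/\Vl$. Every expansion with at most $n$ loads has a plug-and-play condition of size $r$ with loss $O(\nu^2f(n,r))$. The tests of stage $i$ depend only on $\mc M_1,\dots,\mc M_i$ and on $n$, $r$ and $\Vl$.
\end{theorem}
\begin{proof}
Let $\Lambda:=\lfloor\log n\rfloor+1$. We attach at most $r$ tests to each load and issue them when that load arrives.

\emph{Case $r<2\Lambda$.} Put $K:=\lceil\sqrt{\Lambda/r}\rceil$ and $\eta:=\Vl^2/(16\Lambda)$. A \emph{window} of level $l\in\{0,\dots,\Lambda-1\}$ is an interval $(t-2^l,t]$ with $t$ a positive multiple of $2^l$. Let $H$ be its set from Lemma~\ref{window}. At least $\lfloor2^l/K\rfloor\ge|H|$ indices $t'$ satisfy $t\le t'<t+2^l$ and $t'\equiv l\pmod K$. Assign the forms $u^t_j$, $j\in H$, to distinct such indices.

An index $t'$ receives at most one form from each level $l\equiv t'\pmod K$, hence at most $\lceil\Lambda/K\rceil\le rK$ forms. Divide them into $r$ possibly empty groups of at most $K$ forms. For each group, attach to load $t'$ the test
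\begin{equation}\label{test}
16K\,u^{t'}_{t'}+(\text{sum of the forms in the group})<\eta .
\end{equation}

Suppose $P$ passes all tests up to a stage with $\bar t$ loads. Call a window \emph{ripe} if $t+2^l-1\le\bar t$. All forms of a ripe window have been tested, so $\mu(t-2^l,t)\le2\eta$ by Lemma~\ref{window}. Let
\[
t_l:=2^l\big(\lfloor(\bar t+1)/2^l\rfloor-1\big)_+ .
\]
Then $t_0=\bar t$, $t_\Lambda=0$, and $t_l-t_{l+1}\in\{0,2^l,2^{l+1}\}$. Thus $(t_{l+1},t_l]$ consists of at most two ripe windows of level $l$. By \eqref{subadd}, $\mu(0,\bar t)\le4\Lambda\eta=\Vl^2/4$, so $P$ is feasible at this stage.

If $P$ is feasible at all stages, the left-hand side of \eqref{test} is less than $17K\Vu^2$. The loss is therefore at most $272\nu^2K\Lambda=O(\nu^2f(n,r))$.

\emph{Case $r\ge2\Lambda$.} Put $B:=\lfloor r/\Lambda\rfloor$, $\Lambda':=\lceil\log_Bn\rceil\le\Lambda$ and $\eta:=\Vl^2/(4\Lambda')$. Attach to load $t$ the tests $u^t_j<\eta$ for all $j=t-cB^l\ge1$ with $0\le c<B$ and $0\le l<\Lambda'$.

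Suppose $P$ passes all tests up to a stage with $\bar t$ loads. We claim that $u^{\bar t}_j\le l\eta$ whenever $\bar t-j<B^l$ and $1\le l\le\Lambda'$. Write $\bar t-j=cB^{l-1}+e$ with $0\le e<B^{l-1}$, and let $s=\bar t-e$. Then $u^s_j<\eta$ is a test. Also $\mu(s,\bar t)\le(l-1)\eta$, trivially for $l=1$ and by induction otherwise. The claim follows from \eqref{spliteq}, and for $l=\Lambda'$ it gives feasibility. The loss is at most $4\nu^2\Lambda'=O(\nu^2f(n,r))$.
\end{proof}

\section{Expansions that Force a Large Loss}\label{lower}
The exponent $3/2$ in Theorem~\ref{ub} comes from balancing the two terms of \eqref{test}. In this section we show that this balance is optimal.

We build a grid in which the voltage drop at a load is the demand collected by a random walk towards newer loads. Each new microgrid redirects some of the walks. We then choose a walk at random that spends $K$ steps in each of about $\log n$ age ranges. After the demand is removed from a small part of this walk, every test sees only a bounded amount of what remains.

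Fix integers $\Lambda\ge1$, $B\ge66$ and $K=2^h$ with $h\ge0$ and $K^2\le\Lambda$. Put $d:=16$, $\beta:=B-2\ge4d$, and
\begin{align*}
k&:=2B^\Lambda,&\sigma&:=5dK(4d)^\Lambda,\\
\Gamma&:=kK(k^2d^{\Lambda+1})^2,&m&:=1200\,\sigma^4\Gamma^2k^5K .
\end{align*}

\subsection{The underlying graph}
The \emph{depth} of a label $\ell\in\{1,\dots,K\}$ is the least $i\ge0$ such that $K/2^i$ divides $\ell$. Only $K$ has depth $0$, and $2^{i-1}$ labels have depth $i$ for $1\le i\le h$. Let $s_0:=1$ and $s_i:=8i^3$ for $i\ge1$. Define sets of \emph{gaps} by
\begin{align*}
G_K&:=\{cB^j: 1\le c<B,\ j\ge0\},\\
G_\ell&:=\{B^j: j\ge0,\ s_i\mid j\}\quad\text{if $\ell$ has depth }i\ge1 .
\end{align*}

A \emph{site} is a pair $(t,\ell)$ of a \emph{date} $t\in\{1,\dots,k\}$ and a label. For each $g\in G_\ell$ with $t+g\le k$, the site has one arc to $(t+g,\ell+1)$ if $\ell<K$, and $d$ parallel arcs to $(t+g,1)$ if $\ell=K$. At stage $T\ge t$ the site has \emph{age} $T-t$. Its \emph{active} arcs are the outgoing arcs with the largest gap not exceeding this age.

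A \emph{lift} assigns a permutation $\pi_e$ of $\{1,\dots,m\}$ to each arc $e$. The vertices of the lift, called \emph{units}, are the pairs $(b,z)$ of a site $b$ and $z\in\{1,\dots,m\}$. We say that $(b,z)$ lies \emph{over} $b$. An arc $e$ from $b$ to $b'$ yields arcs from $(b,z)$ to $(b',\pi_e(z))$. Dates, labels, gaps and activity carry over to the lift. Sites and units with label $K$ are called \emph{forks}.

A \emph{route} is a directed path whose arcs are all active at a common stage. It has fewer than $k$ arcs. It leaves at most $\Lambda+1$ forks, because an active arc out of a fork deletes the leading base-$B$ digit of the age. Hence at most $k^2d^{\Lambda+1}$ routes start at a given site.

For a set $U$ of units, let $\delta_U(w)$ be the number of arcs out of the unit $w$ that begin a route ending in $U$.

\begin{lemma}\label{lift}
There is a lift in which every set $U$ of at most $\sigma$ units satisfies $\sum_w(\delta_U(w)-1)_+\le2|U|$.
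\end{lemma}
\begin{proof}
Choose the permutations independently and uniformly. Suppose a set $U$ of size $y\ge1$ violates the bound. Go through the units $w$ in order of decreasing date. For each, take routes $\gamma_1,\dots,\gamma_{\delta_U(w)}$ from $w$ to $U$ with distinct first arcs. For $i\ge2$, list the walk that follows $\gamma_1$ backwards and then $\gamma_i$ forwards.

Each listed walk has both ends in $U$, has at most $2k$ steps, and never uses the same arc twice in a row. It also contains an arc that is in no earlier walk, namely the first arc of $\gamma_i$. Keep the first $2y$ walks. They are determined by their first units and their projections to the graph of sites. Including the choice of $U$, there are at most $(kKm)^y(y\Gamma)^{2y}$ possibilities for these data.

Fix such data and trace the walks in order, revealing values of the permutations as they are needed. Call a unit \emph{known} if it is in $U$ or has been visited. At most $5yk$ units are ever known, and at most $4yk\le m/2$ values are revealed. Call a step a \emph{hit} if it reveals a new arc and arrives at a known unit. Given the past, a step is a hit with probability at most $10yk/m$. So a walk contains a hit with conditional probability at most $20yk^2/m$.

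Walks with the properties above must each contain a hit. Indeed, each of them reveals a new arc. If that step arrives at an unknown unit, then the walk must continue, and its next step reveals a new arc too. This repeats until a hit occurs, since the walk ends in $U$. The probability of a violation is therefore at most
\[
\sum_{y=1}^{\sigma}\Big(\frac{400\,y^4\Gamma^2k^5K}{m}\Big)^y\le\sum_{y\ge1}3^{-y}<1 .\qedhere
\]
\end{proof}

We fix such a lift from now on.

\subsection{What a single test can see}
The \emph{random walk at stage $T$} moves on the units of date at most $T$. It follows a uniformly chosen active arc, and stops when there is none. Let $(R_T)_{vw}$ be the probability that the walk started at $v$ visits $w$, the start included. For a vector $x\ge0$ on the units, let
\[
\|x\|_*:=\max_{1\le T\le k}\|R_Tx\|,
\]
where $R_T$ acts on the entries of date at most $T$. Call a vector $a\ge0$ on the units \emph{admissible} if $a(U)\le\|\one_U\|_*$ for every $U$. In Section~\ref{realize} every test will give an admissible vector. A walk visits at most one unit over each site, so the units over a site have total $a$-weight at most $1$.

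\begin{lemma}\label{weak}
Let $a$ be admissible and $\theta\ge(4d)^{-\Lambda}/K$. For each label $\ell$, at most $4d/\theta$ units $v$ with label $\ell$ have $a_v>\theta$.
\end{lemma}
\begin{proof}
Since $a_v\le1$, we may assume $\theta<1$. Suppose $U$ is a set of exactly $\lfloor4d/\theta\rfloor+1$ such units. Then $|U|\le\sigma$. Let $F$ be the set of forks $w$ with $\delta_U(w)\ge d$. Lemma~\ref{lift} gives $|F|\le2|U|/15$.

For $0\le l\le K$, let $X_l$ be the set of units reached after $l$ arcs on some route of $K$ arcs from $F$ to $F$. For $l<K$,
\[
|X_{l+1}|\le|X_l|+\sum_{w\in X_l}(\delta_F(w)-1)_+ .
\]
The sets $X_0,\dots,X_{K-1}$ have different labels and are thus disjoint. Applying Lemma~\ref{lift} to $F$ gives $|X_\ell|\le3|F|\le|U|/2$. Let $U':=U\setminus X_\ell$.

Run the random walk from any unit at any stage. Let $\xi$ be the number of forks outside $F$ that it visits strictly before its last visit to $U$, with $\xi=0$ if it misses $U$. Whenever it leaves a fork outside $F$, it takes with probability at least $1/d$ an arc that begins no route to $U$. Hence $\Pr(\xi\ge y)\le(1-1/d)^y$ and $\mathbb E\,\xi\le d-1$.

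A visit to $U'$ other than the first and the last occurs $\ell$ arcs after one fork and $K-\ell$ arcs before the next. Both forks strictly precede the last visit to $U$. As the visited unit is not in $X_\ell$, one of the two is outside $F$. Each fork is used in this way at most twice, so the walk visits $U'$ at most $2+2\xi$ times. Therefore
\[
\theta|U|/2\le a(U')\le\|\one_{U'}\|_*\le2d,
\]
which contradicts the size of $U$.
\end{proof}

\subsection{A random path of sites}
Call $J\in\{0,\dots,\Lambda-1\}$ \emph{regular} if $(J\bmod s_i)\ge i$ for $i=1,\dots,h$. The number of other $J$ is at most
\[
\sum_{i=1}^hi\Big(\frac{\Lambda}{s_i}+1\Big)\le\frac\Lambda4+\frac{h(h+1)}2\le\frac\Lambda4+\frac{K^2}4\le\frac\Lambda2 .
\]
Choose, independently and uniformly, a stage $T\in(B^\Lambda,2B^\Lambda]$ and a \emph{digit} $c_J\in\{1,\dots,\beta\}$ for each regular $J$.

We define a sequence $\Pi$ of sites. It consists of one \emph{run} for each regular $J$, in decreasing order of $J$. Run $J$ has $K$ sites with labels $1,\dots,K$. The gap following a site of depth $i\ge1$ in this run is $B^{J-(J\bmod s_i)}$, and the gap following its fork is $c_JB^J$. The dates are fixed by letting the very last gap end at date $T$. Note that $|\Pi|\ge K\Lambda/2$.

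For a site $b$ of date $\tau$ and a date $t$, define the \emph{rank} $N(b,t)$ as follows. If $b\in\Pi$ and $\tau\le t\le T$, it is the number of sites of $\Pi$ with date from $\tau$ to $t$ inclusive. Otherwise it is $0$.

\begin{lemma}\label{path}
At stage $T$, each site of run $J$ has age at least $B^J$ and less than $B^{J+1}$, and the gap following it is that of its active arcs. Moreover, for fixed $b$ and $t$,
\begin{align}
\Pr\big(N(b,t)>K/2^i\big)&\le s_iB^{-\Lambda}&&(0\le i\le h),\label{early}\\
\Pr\big(N(b,t)>qK\big)&\le\beta^{-q}B^{-\Lambda}&&(q\ge1).\label{late}
\end{align}
\end{lemma}
\begin{proof}
By induction on $J$, the gap following the fork of run $J$ ends at an age less than $B^J$. The age of this fork therefore has leading term $c_JB^J$. By regularity, the other gaps of the run sum to at most $\sum_i2^{i-1}B^{J-i}\le B^J$. So all ages in the run are at least $B^J$ and less than $(c_J+2)B^J\le B^{J+1}$. For these ages the stated gaps are the largest available. In particular, all dates are positive.

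For the probability bounds we may assume $t>\tau$. Let $B^j\le t-\tau<B^{j+1}$. Suppose $N(b,t)>K/2^i$ and $b$ lies in run $J$. Then $t-\tau\le T-\tau<B^{J+1}$, so $J\ge j$. Among the $K/2^i$ consecutive sites starting with $b$, some site has depth at most $i$, and the first such site lies in run $J$. The gap following it is at least $B^{J-s_i+1}$ and at most $t-\tau$. Hence $j\le J<j+s_i$. For given $J$ and given digits, at most one value of $T$ places $b$ in run $J$. This proves \eqref{early}.

If $N(b,t)>qK$, the case $i=0$ shows that $J=j$. The first $q$ forks from $b$ onwards then belong to nonrandom runs $J_1>\dots>J_q$. The site after the last of them has date
\[
\tau'=\tau+\tau_0+c_{J_1}B^{J_1}+\dots+c_{J_q}B^{J_q}
\]
with $\tau_0$ nonrandom, and $0\le t-\tau'\le T-\tau'<B^{J_q}$. This determines $c_{J_1},\dots,c_{J_q}$. Given all digits, $T$ is again determined, which proves \eqref{late}.
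\end{proof}

The next lemma is the core of the lower bound. Let $\omega:=K^2$ if $K\ge2$ and $\omega:=1/B$ if $K=1$, and put
\[
\kappa:=10^8\,(1+\omega r/\Lambda).
\]

\begin{lemma}\label{core}
Let $\mc A$ be a family of at most $2rkKm$ admissible vectors. Suppose each $a\in\mc A$ has a date $t(a)$ and vanishes on units of later date. Then there are a stage $T$ and a set $S$ of units of date at most $T$ such that $\|R_T\one_S\|\ge K\Lambda/4$, and $a(S)\le7\kappa$ for all $a\in\mc A$ with $t(a)\le T$.
\end{lemma}
\begin{proof}
Divide the possible ranks $N\ge2$ into classes, each with a threshold $\theta$ and a weight $\phi$:
\[
\begin{array}{c|c|c}
\text{class}&\theta&\phi\\\hline
K/2^i<N\le K/2^{i-1}&\kappa2^i/(i^2K)&s_i\\
qK<N\le(q+1)K&\kappa2^{-q}/K&\beta^{-q}
\end{array}
\]
Here $1\le i\le h$ and $1\le q\le\Lambda$. By Lemma~\ref{path}, $N(b,t)$ lies in a given class with probability at most $\phi B^{-\Lambda}$. Every threshold is at least $2^{-\Lambda}/K$. Using $\sum_{i\ge1}i^{-2}<2$ and $\sum_{i\ge1}i^52^{-i}=1082$, we find
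\begin{equation}\label{sums}
\sum_{\text{ranks }N\ge2}\theta\le3\kappa,\qquad K\sum_{\text{classes}}\frac\phi\theta\le\frac{10^4\omega}{\kappa}.
\end{equation}

For $a\in\mc A$, a site $b$, a threshold $\theta$ and $p\ge0$, let
\[
U_p=U_p(a,b,\theta):=\{v\text{ over }b: a_v>\theta(2d)^{-p}\}.
\]
For $p\le\Lambda$, Lemma~\ref{weak} gives $|U_p|\le\sigma$ and
\begin{equation}\label{count}
\sum_b|U_p(a,b,\theta)|\le4dK(2d)^p/\theta .
\end{equation}

\emph{Marking.} Start the random walk at stage $T$ from a uniformly random unit over the first site of $\Pi$. By Lemma~\ref{path} it visits one unit over each $b\in\Pi$. Suppose $N(b,t(a))\ge2$, and let $\theta$ be the threshold of this rank. We say that $a$ \emph{marks} the visit over $b$ if
\begin{enumerate}
\item[i)] the visited unit lies in $U_0$; or
\item[ii)] for some $p\ge1$, the $p$-th most recent fork $w$ that the walk left before this visit has $\delta_{U_p}(w)\ge2$.
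\end{enumerate}
Only $p<\Lambda$ can occur in ii).

\emph{Few visits are marked.} Fix $a$, $b$, a class and $J$. Condition on the event that $b$ lies in run $J$ and $N(b,t(a))$ lies in the class. This event depends only on $T$ and the digits $c_{J'}$ with $J'\le J$. The date of the $p$-th most recent fork is therefore still uniform on $\beta^p$ distinct values, given by the digits of the $p$ preceding runs. Also, given $T$ and all digits, the second coordinate of each visited unit is uniform on $\{1,\dots,m\}$, because the arcs act by permutations.

By Lemma~\ref{lift}, at most $2|U_p|$ forks have $\delta_{U_p}\ge2$. So $a$ marks the visit with conditional probability at most $\frac2m\sum_{p=0}^{\Lambda}|U_p|\beta^{-p}$. We sum over $J$, $b$ and the classes, using \eqref{count} and $2d/\beta\le\frac12$. The expected number of visits marked by $a$ is at most
\[
\frac{16dK}{mB^\Lambda}\sum_{\text{classes}}\frac\phi\theta .
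\]
We have $|\mc A|\le4rB^\Lambda Km$. By \eqref{sums}, the expected number of marked visits is at most $64d\cdot10^4\,rK\omega/\kappa\le K\Lambda/4$.

Fix $T$, the digits and the starting unit so that this bound holds for the expectation over the steps of the walk. Let $S$ be the set of units over $\Pi$ at which at least one trajectory makes an unmarked visit. The walk makes in expectation at least $|\Pi|-K\Lambda/4$ unmarked visits over $\Pi$, so $\|R_T\one_S\|\ge K\Lambda/4$.

\emph{Each vector sees little of $S$.} Let $t(a)\le T$, and let $b$ have rank $N(b,t(a))\ge2$ with threshold $\theta$. By i), $S\cap U_0$ is empty. We claim that $|S\cap U_p|\le d^{p-1}$ for all $p\ge1$.

For each unit of $S\cap U_p$, choose a trajectory whose visit to it is unmarked. Any two of these trajectories first separate at some fork $w$, say the $p'$-th most recent one before $b$. If $p'\ge p$, then both reach $U_p\subseteq U_{p'}$. Then $\delta_{U_{p'}}(w)\ge2$ and the visits are marked, a contradiction. So the trajectories are distinguished by their last $p-1$ choices before $b$, which proves the claim.

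Units over $b$ outside $U_{p-1}$ have weight at most $\theta(2d)^{1-p}$. The units of $S$ over $b$ therefore have total weight at most
\[
\sum_{p\ge1}d^{p-1}\theta(2d)^{1-p}=2\theta .
\]
Each positive rank is taken by at most one site of $\Pi$. The site of rank $1$ contributes at most $1$, and $a$ vanishes over the sites of $\Pi$ of rank $0$. By \eqref{sums}, $a(S)\le1+6\kappa\le7\kappa$.
\end{proof}

\subsection{Realization by microgrids}\label{realize}
Let $M>1$. The microgrid $\mc M_t$, $1\le t\le k$, has one $1$\,V source, and two loads $v$ and $v'$ for each unit $v$ of date $t$. For each such unit there are the following lines:
\begin{enumerate}
\item[i)] a line from $v$ to $v'$, of conductance $M^{3t}$;
\item[ii)] a line from $v'$ to the source of $\mc M_t$, of conductance $M^{3t+1}$;
\item[iii)] for each arc from $v$ to a unit $w$, with gap $g$, a line from $v'$ to $w$ of conductance $M^{3t+1+g}$, which is added with $\mc M_{t+g}$.
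\end{enumerate}
Parallel lines are merged. Every load has a path to the source within its own microgrid, so Assumption 5 of \cite{JDS} holds. The expansion has $2kKm$ loads. The crude bounds $K\le B^\Lambda$, $k\le B^{2\Lambda}$, $\sigma\le B^{4\Lambda}$ and $\Gamma\le B^{15\Lambda}$ give
\begin{equation}\label{size}
2kKm\le B^{63\Lambda}.
\end{equation}

\begin{lemma}\label{lb}
Let $M$ be sufficiently large. If a plug-and-play condition of size $r$ for this expansion has loss at most $\alpha$, then $\alpha>K\Lambda/(392\kappa)$.
\end{lemma}
\begin{proof}
For a vector $x\ge0$ on the units, define the demand $P(x)$ by $P_v=M^{3t}x_v$ and $P_{v'}=0$, where $t$ is the date of $v$. Consider the system $Y_{LL}u=P_L(x)$ at stage $T$. Divide each equation by its diagonal coefficient and let $M\to\infty$.

A line of type iii) that ends at $v$ has conductance $M^{3(t-g)+1+g}\le M^{3t-1}$. So the equation at $v$ tends to $u_v=x_v+u_{v'}$. At $v'$ the lines of the active arcs dominate, and if there are none the line to the source dominates. So in the limit $u_{v'}$ is the average of $u$ over the heads of the active arcs, or $0$ if there are none.

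The limit system is triangular, with the unique solution $u_v=(R_Tx)_v$ and $u_{v'}=u_v-x_v\ge0$. Hence the linear map $x\mapsto u$ converges to the solution map of the limit system. There are finitely many stages, and $x_v\le(R_Tx)_v$. For large $M$ we therefore have, for all $T$ and all $x\ge0$,
\begin{equation}\label{approx}
\tfrac12\|R_Tx\|\le\|Y_{LL}^{-1}P_L(x)\|\le\tfrac32\|R_Tx\| .
\end{equation}

To each test $a$ associate the vector $\tilde a_v:=(a_v)_+M^{3t}/(6\alpha)$ on the units, dated by the stage of the test. We check that $\tilde a$ is admissible. For a nonempty set $U$, let $U^+:=\{v\in U:a_v>0\}$ and $x:=\one_{U^+}/(6\|\one_U\|_*)$. By \eqref{approx} and Lemma~\ref{sandwich}, $P(x)$ is feasible at all stages. Hence $a^\top P(x)<\alpha$, which says that $\tilde a(U)<\|\one_U\|_*$.

There are at most $2rkKm$ tests, so Lemma~\ref{core} provides $T$ and $S$. Let $x:=\one_S/(49\alpha\kappa)$. Every test up to stage $T$ satisfies
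\[
a^\top P(x)\le\frac{6\alpha\,\tilde a(S)}{49\alpha\kappa}\le\frac{42}{49}<1 .
\]
So $P(x)$ is feasible at stage $T$. By Lemma~\ref{sandwich} and \eqref{approx}, $1>\frac12\|R_Tx\|\ge K\Lambda/(392\alpha\kappa)$.
\end{proof}

\subsection{Main Theorem: The price of plug-and-play}
\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds for all integers $n\ge2$ and $1\le r\le n$.
\begin{enumerate}
\item[i)] Every expansion with at most $n$ loads and equal source voltages has a plug-and-play condition of size $r$ with loss at most $Cf(n,r)$.
\item[ii)] There is an expansion with at most $n$ loads and equal source voltages for which every plug-and-play condition of size $r$ has loss at least $cf(n,r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) is Theorem~\ref{ub} with $\nu=1$. For ii), let
\[
B:=66\lceil r/\log n\rceil^2,\qquad\Lambda:=\lfloor\tfrac1{63}\log_Bn\rfloor .
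\]
If $\Lambda=0$, then $f(n,r)=O(1)$, and the claim holds because a loss is at least $1$. Otherwise $\Lambda=\Theta(\log_Bn)$. We use the expansion of Section~\ref{realize}, which has at most $n$ loads by \eqref{size}.

If $r\le\log n$, then $B=66$ and $\Lambda=\Theta(\log n)$. Let $K$ be the largest power of two not exceeding $\max(1,\sqrt{\Lambda/r})$. Then $K^2\le\Lambda$ and $\omega r\le\max(r,\Lambda)=O(\Lambda)$, so $\kappa=O(1)$. Since $K\Lambda\ge\frac12\Lambda^{3/2}/\sqrt r$, Lemma~\ref{lb} gives the claim.

If $r>\log n$, then $\Lambda=\Theta(f(n,r))$. Take $K=1$. Now $\omega r=r/B\le(\log n)/\sqrt B=O(\Lambda)$. Again $\kappa=O(1)$, and Lemma~\ref{lb} gives the claim.
\end{proof}

The proof of ii) uses only the total number of tests. The bound therefore persists if the tests may be distributed over the stages in any way.

\begin{example}
For $r=1$, the size used in \cite{JDS}, the optimal worst-case loss is $\Theta(\log^{3/2}n)$, compared with at least $n$ in Example~\ref{star}. It is $\Theta(\log n)$ for $r=\lceil\log n\rceil$, and $\Theta(\log n/\log\log n)$ for $r=\lceil\log^2n\rceil$. The loss can be kept bounded as $n\to\infty$ if and only if $r\ge n^{\varepsilon}$ for some fixed $\varepsilon>0$ and all large $n$.
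\end{example}

\section{Conclusion and Future Research}\label{concl}
For resistive DC grids with equal source voltages, we have determined up to constants the worst-case loss of the best plug-and-play condition with a given number of linear tests per load. Conditions of the form introduced in \cite{JDS} can achieve a loss of order $\log^{3/2}n$ without virtual shunts, and no smaller order is possible. Unequal source voltages multiply the upper bound by at most $(\Vu/\Vl)^2$.

The constants are large and have not been optimized, so the results describe growth rates and do not give margins for small grids. The lower bound concerns linear tests, and its grids are meshed with conductances of very different magnitudes. The optimal loss for radial grids, for comparable conductances, and for quadratic tests is not settled here.

\end{document}
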